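# Tabular Softmax Policy Gradient Learns the Myopic Acquisition Policy When Most Features Are Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) is used in *Active Feature Acquisition* (AFA) because it can plan ahead, yet in benchmarks it often fails to beat myopic rules. We determine which policy tabular softmax policy gradient learns when costs are uniform, the budget is fixed and the number of features $d$ is large.

Take any finite task whose myopic choices are unique and have positive gain. Use a hard budget and the Bayes predictor, and add noise features. With step size $\eta=O(1/\log d)$, REINFORCE reaches the myopic policy after $O(d^{3/2}/\eta)$ updates and keeps it for $e^{\Omega(d)}/\eta$ updates, with high probability. Under log loss, this is the conditional mutual information rule. Neither exact gradients nor random warm starts change the outcome.

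For arbitrary finite tasks and bounded rewards, we show that cold-start training spends exponentially long being nearly greedy with respect to random acquisition. Finally, on generic noise-padded tasks, a sufficiently slow shared output bias makes gradient flow learn a *static* feature subset, again for exponentially long.

## 1 Introduction

A diagnostic test, a question to a user and a sensor reading all have a price. *Active Feature Acquisition* (AFA) chooses such measurements one at a time for each instance. Its methods form a hierarchy [1, 2]. *Static* methods buy the same features for every instance. *Myopic* methods buy the feature with the largest immediate gain, usually its conditional mutual information (CMI) with the label. *Non-myopic* methods optimize the final prediction, often through reinforcement learning (RL).

The AFABench study of Schütz et al. [1] asks whether the last step of this hierarchy repays its cost. Its RL agents often do no better than myopic methods. On CUBE-NM, a dataset built to reward lookahead, one of them never acquires the context feature. The study points to unstable training, and it evaluates only episodes that start with no observed features. Later work proposes lower-variance gradients [3] and Bellman regression [4]. These results leave a basic question open: which policy does RL find when it has many features to choose from?

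General theory does not answer this. Softmax policy gradient reaches an optimal policy in the limit, both with exact gradients and exploring starts [5] and with sampled episodes [6]. It can be slow from a bad initialization [7]. Li et al. [8] construct three-action MDPs that need $|\mathcal S|^{2^{\Omega(H)}}$ iterations at effective horizon $H$, a bound that is polynomial for fixed $H$. DeWeese and Qu [9] study myopic local optima caused by restricted policy classes, whereas our policy class is unrestricted.

Closest in spirit, Laidlaw et al. [10] observe that deep RL tends to succeed when it is optimal to act greedily on the values of the random policy, and they analyze an algorithm designed to do this. We prove that tabular policy gradient itself behaves this way in high-dimensional AFA. One ingredient is that a dominated action is tried only logarithmically often. This is familiar from gradient bandits [11, 12] and underlies lower bounds for tree search [13].

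We work with unit costs, a fixed budget and a large number $d$ of features. Our contributions are:

- **Policy gradient learns the myopic policy.** On hard-budget tasks padded with noise features, with the Bayes predictor and a margin in the myopic choices, small-step tabular REINFORCE follows the myopic policy from polynomial until exponential time. This includes exact gradients and random warm starts (Theorem 1).
- **A version for every task.** From a cold start, a history-indexed table is nearly greedy with respect to random acquisition in almost all episodes, for exponentially long. This covers soft penalties and shaped rewards (Theorem 2).
- **Sharing parameters can remove adaptivity.** On generic padded tasks, a sufficiently slow shared bias makes cold-start gradient flow select one explicit static subset (Theorem 3).

## 2 Problem Formulation

### 2.1 Notation

An instance $(\mathbf x,\mathbf y)$ has $d$ features, each with at most $q$ values and cost one. At most $B$ features are acquired. A *state* $s$ is the ordered history of acquired features and their values, and its *depth* is their number. We consider only states whose values have positive probability $p(s)$. Decisions are made at depths $0,\dots,B-1$.

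The symbols $c,C$ and $O(\cdot)$ denote constants that do not depend on $d$, the step size or time. We always take $d$ sufficiently large.

### 2.2 Padded Tasks and the Myopic Policy

A *core* is a fixed distribution of $k\ge B$ features and a finite label. A *padded task* adds $d-k$ *noise features*, jointly independent of the core features and the label. Exactly $B$ features are acquired. The return is $1-\ell$, where $\ell\in[0,1]$ is the loss of the Bayes predictor. Log loss is bounded on the support of a fixed core, so it is allowed after rescaling.

Let $v(s)$ be the expected return from predicting at $s$. The *gain* of feature $a$ is
$$g(s,a)=\mathbb E[v(s,\mathbf x_a)\mid s]-v(s)\ge0 .$$
Both quantities depend only on the core features in $s$, and noise features have gain zero. The *myopic policy* acquires $m(s)=\arg\max_a g(s,a)$. Under log loss, $g(s,a)$ is proportional to $I(\mathbf y;\mathbf x_a\mid s)$, so this is the CMI policy of [1].

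**Assumption M.** There is $\Delta>0$ such that $g(s,m(s))\ge g(s,a)+\Delta$ at every decision state of the myopic policy and for every other available feature $a$, including noise features.

### 2.3 The Learner

The policy is $\pi_t(a\mid s)=e^{\theta_t(s,a)}/Z_t(s)$, where $\theta_0=0$ and $Z_t(s)$ normalizes over the available actions. Write $V_t$, $Q_t$ and $A_t=Q_t-V_t$ for its value, action value and advantage.

An *Initializer* draws $j$ with probability $\lambda_j$, acquires $j$ uniformly random features in random order, and hands the resulting state to the learner. These features count toward the budget. The distribution $\lambda$ is fixed and has support $\{0,\dots,j_0\}$ with $j_0<B$. The case $j_0=0$ is a *cold start*. The case $j_0=B-1$ can start at every decision state. Let $\rho_t(s)$ be the probability that the learner acts at $s$ in episode $t$.

REINFORCE [14] sets $\theta_{t+1}=\theta_t+\eta\xi_t$. At each state where the learner acted,
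$$\xi_t(s,a)=(G-\bar G_t(s))\big(\mathbf 1\{a\text{ was chosen}\}-\pi_t(a\mid s)\big),$$
and $\xi_t$ is zero elsewhere. Here $G$ is the reward-to-go and $\bar G_t$ is any baseline fixed before the episode. All of these values lie in a common interval of length one. Conditionally on the past, with $\rho=\rho_t(s)$ and $\pi=\pi_t(a\mid s)$,
$$\sum_a\xi_t(s,a)=0,\qquad |\xi_t|\le1,\qquad \mathbb E\,\xi_t(s,a)=\rho\pi A_t(s,a),\qquad \mathbb E\,\xi_t(s,a)^2\le\rho\pi(1-\pi).\tag{1}$$
We use only (1). Theorems 1 and 2 therefore also cover minibatch averages and exact gradients.

### 2.4 Scope of the Results

The results are asymptotic in $d$, and we do not optimize constants. They concern softmax policy gradient without an entropy bonus. The agents in [1] use deep Q-learning or PPO with neural networks, which our theorems do not cover. Theorem 3 treats one simple form of parameter sharing.

## 3 What Policy Gradient Learns

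### 3.1 Myopic Acquisition from a Cold or Warm Start

**Theorem 1 (Informal).** *Consider a padded task satisfying Assumption M, any Initializer as above, and $\eta\le c/\log d$. With high probability, every iterate with $Cd^{3/2}\le\eta t\le e^{cd}$, run from the empty state, follows the myopic policy with probability $1-o(1)$.*

Appendix B gives the formal statement and proof. Two effects produce the result.

First there is a *race*. The $d$ actions at a state share its visits, so the state picks a winner before its successors have learned anything. An untrained successor buys noise. The winner is therefore the feature with the largest immediate gain.

Then there is *lock-in*. Warm starts may later show that another feature is better. That feature is tried about as often as a single noise feature. While its logit rises by a constant, nearly $d$ noise logits each fall by a constant. The logits sum to zero, so the winner's logit rises by $\Omega(d)$, and this takes exponential time.

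**The loss can be nearly total.** Let $B\ge2$, let $\mathbf y$ and $\mathbf x_1$ be independent fair bits, and put $\mathbf x_2=\mathbf x_1\oplus\mathbf y$. Add $B$ copies of $\mathbf y$, flipped independently with distinct probabilities $\frac12-\epsilon_j$, where the $\epsilon_j>0$ are small. Under log loss, Assumption M holds and the myopic policy buys the copies. REINFORCE then has accuracy at most $\frac12+\sum_j\epsilon_j+o(1)$ for exponentially long. Two features give accuracy one, and dynamic programming on the known distribution finds them in $d^{O(B)}$ operations.

Now take $B=2$, fair noise bits and $\lambda_0=\lambda_1=\frac12$. This MDP has horizon two and $2d+1$ decision states, each with start probability at least $1/(4d)$. Exact policy gradient is still suboptimal by a constant after $e^{\Omega(d)}/\eta$ iterations. Thus, when there are many actions, the time can be exponential in the number of states at a fixed horizon, in contrast to the bound of [8].

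### 3.2 Arbitrary Tasks and Rewards

We now allow any distribution and predictor, an optional STOP action, and any rewards that depend on the instance, the acquired set and the action. Let $V^{\rm u}$ and $Q^{\rm u}$ be the values of the uniformly random policy. An action is *$\varepsilon$-greedy* at $s$ if $Q^{\rm u}(s,a)\ge\max_bQ^{\rm u}(s,b)-\varepsilon$.

**Theorem 2 (Informal).** *Fix $B,q,\varepsilon$. Train from a cold start with $\eta\le c/\log d$ for $T$ updates, where $d^{B+1}\le\eta T\le e^{cd}$. For every task, with high probability, a uniformly chosen iterate takes only $\varepsilon$-greedy actions with probability $1-o(1)$.*

Appendix C gives the formal statement and proof. Under a margin condition, it also covers tables indexed by the unordered observation $(S,x_S)$.

**CUBE-NM.** On a padded task, $Q^{\rm u}(s,a)=v(s)+g(s,a)+O(1/d)$. Theorem 2 therefore gives nearly myopic behavior even when gains are tied. Take CUBE-NM with log loss, $\sigma=0$ and a fixed number of contexts as the core. Its context feature has zero initial gain, so it is acquired first in only a vanishing fraction of episodes.

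**Soft budgets.** Add STOP and a price $\alpha$ per feature to a padded task, keeping the cap $B$. Random acquisition almost never stops early, so at depth $h$,
$$Q^{\rm u}(s,a)-Q^{\rm u}(s,\mathrm{STOP})=g(s,a)-\alpha(B-h)+O(1/d).$$
Up to $\varepsilon$, the learner continues only if one feature pays for the entire remaining budget. The usual myopic rule asks it to pay only for itself.

### 3.3 A Shared Bias Gives Static Selection

Give each feature a bias shared by all states, so that its logit is $z(s,a)=\theta(s,a)+b_a$. Starting from zero, run gradient flow on the cold-start expected return $J$:
$$\dot\theta=\nabla_\theta J,\qquad \dot b=\beta\,\nabla_bJ.\tag{2}$$
This model can still approximate every policy.

**Assumption S.** There are core features $a_1,\dots,a_B$ with the following properties. Write $P_h=\{a_1,\dots,a_h\}$ and $P=P_B$, and let *level $h$* consist of the states that acquired $a_1,\dots,a_h$ in this order.

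1. The feature $a_{h+1}$ is the unique maximizer of $\max_{s\in\text{level }h}p(s)g(s,a)$ over $a\notin P_h$.
2. There is $\gamma>0$ such that $g(s,a)\ge\gamma$ whenever $a\in P$ and the features of $s$ lie in $P\setminus\{a\}$.

**Theorem 3 (Informal).** *Consider a padded task satisfying Assumption S and any sufficiently small fixed $\beta>0$. From time $Cd$ until time $e^{cd}$, the policy of (2) acquires the fixed set $P$ with probability $1-o(1)$.*

Appendix D gives the formal statement and proof. A feature that wins at one state gains a bias of order $\beta\log d$. This head start lets it win at every other state of that level, even where another feature is better.

**Both assumptions are generic.** Use log loss, and let the label and each core feature take at least two values. Then M and S hold for Lebesgue-almost every core. Indeed, a failure forces $g(s,a)=0$, or $p(s)g(s,a)=p(s')g(s',a')$ for some $a\ne a'$ and states $s,s'$ on the same features. Before rescaling the loss, these are finitely many real-analytic equations on the open probability simplex. None is an identity: let $\mathbf x_a$ depend on $\mathbf y$, and make all other features independent of both.

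## 4 Conclusion

Optimizing a non-myopic objective need not produce a non-myopic policy. On generic tasks with enough noise features, small-step tabular policy gradient computes the CMI rule and keeps it for exponentially long. With a slow shared bias, gradient flow computes a static subset. Both effects occur with exact gradients, so variance reduction cannot remove them, and the first survives random warm starts.

For benchmarks, the results suggest varying the number of noise features and measuring how closely RL agents agree with myopic and static policies. For algorithms, they suggest training later decisions before earlier ones, as in [15], which avoids the race against untrained successors. Entropy bonuses, large $\beta$ and general networks remain open.

## A The Dynamics at a Single State

Define
$$\chi_t(s,a)=e^{-\theta_t(s,a)},\qquad \delta_t(s)=\frac{\eta\rho_t(s)}{Z_t(s)},\qquad \tau_t(s)=\sum_{r<t}\delta_r(s),$$
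and the scaled visit counts
$$n_t(s)=\sum_{r<t}\eta\rho_r(s),\qquad n_t(s,a)=\sum_{r<t}\eta\rho_r(s)\pi_r(a\mid s)=\sum_{r<t}\frac{\delta_r(s)}{\chi_r(s,a)}.$$
We omit $s$ when it is fixed. By (1), the logits at a state sum to zero. Jensen's inequality then gives $Z_t\ge d/2$, so $\tau_t(s)\le2n_t(s)/d$.

The first lemma says that $\chi$ moves at speed $-A$ on the clock $\tau$.

**Lemma A.1.** *Fix $\zeta\in(0,1]$. There is $c>0$ such that the following holds with probability at least $1-1/(2d)$ when $\eta\le c/\log d$. For all $s,a$ and all $t$ with $\eta t\le e^d$,*
$$\Big|\chi_t(a)-1+\sum_{r<t}A_r(a)\delta_r\Big|\le\zeta(1+\tau_t).\tag{3}$$
*In particular, $\chi_t(a)\le2(1+\tau_t)$.*

*Proof.* Fix $s,a$. We have $\chi_{r+1}-\chi_r=\chi_r(e^{-\eta\xi_r}-1)$ and $\chi_r\pi_r=1/Z_r$. For $|x|\le1$, we have $0\le e^{-x}-1+x\le x^2$ and $|e^{-x}-1|\le2|x|$. By (1), the increment has conditional mean in $-A_r\delta_r+[0,\eta\delta_r]$. Its centered part has variance at most $4\eta\chi_r\delta_r$ and absolute value at most $4\eta\chi_r$.

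For an integer $j\ge0$, sum the centered increments over those $r$ at which (3) has not yet failed and $1+\tau_{r+1}<2^{j+1}$. Both conditions are known before update $r$, and they imply $\chi_r\le2^{j+2}$. The sum is a martingale with total conditional variance at most $\Sigma=32\eta4^j$ and increments at most $R=16\eta2^j$.

Suppose (3) first fails at a time with $2^j\le1+\tau_t<2^{j+1}$. Since $\eta\le\zeta/2$, this martingale then has absolute value at least $x=\zeta2^{j-1}$. Freedman's inequality [16] bounds the probability that it ever does by
$$2\exp\Big(-\frac{x^2}{2(\Sigma+Rx/3)}\Big)\le2\exp\Big(-\frac{\zeta^2}{280\eta}\Big).$$
Take a union bound over $O(d)$ values of $j$ and $O(d^B)$ pairs $(s,a)$. ∎

**Lemma A.2.** *Suppose (3) holds, where $16\zeta\le\omega\le1$.*

1. *If $\tau_t\le\zeta$, then $\pi_t(\cdot\mid s)$ is within total variation $6\zeta$ of uniform, and every action has probability $O(1/d)$.*
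2. *If $Q_r(b)-Q_r(a)\ge2\omega$ for all $r<t$, then*
$$\chi_t(a)\ge\frac{\omega(1+\tau_t)}{10},\qquad \pi_t(a)\le(1+4\zeta)\pi_t(b),\qquad n_t(s,a)\le\frac{20}{\omega}\log(1+\tau_t).$$

*Proof.* In part 1, (3) gives $|\chi_t(a)-1|\le3\zeta$ for all $a$, which implies both claims.

In part 2, subtracting two instances of (3) gives $\chi_t(a)-\chi_t(b)\ge\omega\tau_t-2\zeta$. If $\tau_t\ge1/4$, this is at least $\omega\tau_t/2\ge\omega(1+\tau_t)/10$. If $\tau_t<1/4$, then (3) gives $\chi_t(a)\ge1/2$, and $\chi_t(b)\le\chi_t(a)+2\zeta$. The first two bounds follow in both cases. They also hold at earlier times, so
$$n_t(s,a)\le\frac{10}{\omega}\sum_{r<t}\frac{\delta_r}{1+\tau_r}\le\frac{20}{\omega}\log(1+\tau_t).\qquad∎$$

**Lemma A.3.** *Fix $(s,m)$, $\kappa\in(0,1]$ and a stopping time $\sigma$. With probability at least $1-e^{-\kappa/\eta}$, we have $\theta_t(m)\ge\theta_\sigma(m)-1$ for every $t\ge\sigma$ such that*
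$$A_r(m)\ge\kappa(1-\pi_r(m))\quad\text{for all }\sigma\le r<t.$$

*Proof.* Under the displayed condition, (1) gives $\mathbb Ee^{-\kappa\xi_r}\le1-\kappa\mathbb E\xi_r+\kappa^2\mathbb E\xi_r^2\le1$. Hence $\exp(-\kappa(\theta_t(m)-\theta_\sigma(m))/\eta)$, stopped when the condition first fails, is a nonnegative supermartingale starting at one. It reaches $e^{\kappa/\eta}$ with probability at most $e^{-\kappa/\eta}$. ∎

## B Proof of Theorem 1

**Theorem B.1.** *Fix a core, $B$, $q$ and an Initializer, and suppose Assumption M holds. There are $c,C>0$ such that the following holds with probability at least $1-1/d$, for all large $d$ and $0<\eta\le c/\log d$. For every $t$ with $Cd^{3/2}\le\eta t\le e^{cd}$, an episode of $\pi_t$ from the empty state departs from the myopic policy with probability at most $Cd^{-1/8}$.*

*Proof.* Put $\omega=\Delta/4$, $c_0=\omega/10$, $\nu=c_0/4$ and $\zeta=\Delta\nu/96$. Let $\mathcal G$ be the set of decision states in which every acquisition was either a noise feature or the myopic choice. The core part of such a state lies on the myopic path, so the margin in Assumption M holds there.

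For $s\in\mathcal G$, write $m=m(s)$ and define
$$t_s=\min\{t:n_t(s)\ge d^{3/2}\},\qquad \sigma_s=\min\{t:e^{\theta_t(s,m)}\ge d^{9/8}\}.$$
We work on the event of Lemma A.1 and the events of Lemma A.3 for all $s\in\mathcal G$, with $\kappa=\Delta/4$ and $\sigma=\sigma_s$. For small $c$, their intersection has probability at least $1-1/d$.

**Step 1: the race.** We claim that for $s\in\mathcal G$ and $t\le t_s$,
$$Q_t(s,m)-Q_t(s,a)\ge\Delta/2\qquad\text{for all }a\ne m.\tag{4}$$
Assume this at all earlier times. Lemma A.2 gives $n_t(s,a)=O(\log d)$.

Let $s$ have depth $h$, and let $s'$ be any decision state below $(s,a)$. An episode reaches $s'$ only if the learner or the Initializer chooses $a$ at $s$. Suppose uniform acquisition reaches $s$ with probability $p^{\rm u}$. The Initializer makes this choice with probability $p^{\rm u}\sum_{j>h}\lambda_j/(d-h)$, while $\rho_r(s)\ge\lambda_hp^{\rm u}$. The support condition on $\lambda$ therefore gives
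$$n_t(s')\le n_t(s,a)+O(n_t(s)/d)=O(\sqrt d).$$
Thus $\tau_t(s')\le\zeta$. By Lemma A.2, a further core feature is acquired after $(s,a)$ with probability $O(1/d)$, so $Q_t(s,a)\le v(s)+g(s,a)+O(1/d)$. Gains are nonnegative, so $Q_t(s,m)\ge v(s)+g(s,m)$ under any continuation. This proves (4).

Consequently, for $t\le t_s$ and $a\ne m$,
$$c_0(1+\tau_t)\le\chi_t(a)\le2(1+\tau_t),\qquad n_t(s,a)=O(\log d).\tag{5}$$

**Step 2: the myopic action takes over.** Let $t$ be the first time with $n_t(s)\ge d^{5/4}$. We show that $\sigma_s\le t$. Otherwise (5) gives $Z_r\le2d^{9/8}$ for $r\le t$, so $\tau_t\ge d^{1/8}/2$. Then $\chi_t(a)\ge e$ for all $a\neq m$, and
$$\theta_t(m)=\sum_{a\ne m}\log\chi_t(a)\ge d/2-1,$$
a contradiction.

By (5), we have $n_t(s,m)\ge\min\{n_t(s),d^{3/2}\}-O(d\log d)$ at all times. Each outcome of $m$ has conditional probability bounded below by a constant. Iterating at most $B$ times shows that $n_{t_s}(s')=\Omega(d^{3/2})$ for every decision state $s'$ reached from $s$ by myopic actions. Hence
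$$\sigma_{s'}\le t_s\quad\text{for all such }s',\text{ including }s'=s.\tag{6}$$

**Step 3: noise stays worse than the myopic action.** Put $u_s=1+\tau_{t_s}(s)$. We prove the following for all $s\in\mathcal G$, by induction on $t$ with $\eta t\le e^{cd}$.

- (H1) If $t\ge t_s$, then $\tau_t(s)\le\tau_{t_s}(s)+\nu u_s$.
- (H2) For $r<t$, we have $Q_r(s,m)-Q_r(s,i)\ge\Delta/2$ for every available noise feature $i$, and $A_r(s,m)\ge\frac\Delta4(1-\pi_r(m\mid s))$.

Both hold at $t=0$. Assume them at $t$. For $t_s\le r\le t$, applying (3) twice gives
$$\Big|\chi_r(a)-\chi_{t_s}(a)+\sum_{t_s\le r'<r}A_{r'}(a)\delta_{r'}\Big|\le3\zeta u_s.\tag{7}$$
With (5) and (H1), this yields $c_0u_s/2\le\chi_r(a)\le4u_s$ for $a\ne m$.

So, both before and after $t_s$, the actions other than $m$ have weights $e^\theta=O(1)$, and their probabilities are within a constant factor of one another. There are at most $k$ core features, so
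$$\pi_t(\text{core features other than }m\mid s)=O(1/d)\,(1-\pi_t(m\mid s)).\tag{8}$$
By (H2) and Lemma A.3, we also have
$$\chi_t(m)\le e\,d^{-9/8}\quad\text{and}\quad1-\pi_t(m\mid s)=O(d^{-1/8})\qquad\text{if }t\ge\sigma_s.\tag{9}$$

We now verify the inequalities of (H2) at $r=t$. If $t\le t_s$, they follow from (4). Suppose $t>t_s$. Let $j$ be the remaining budget at $s$, and let $W_l$ be the expected return from predicting after $l$ myopic acquisitions from $s$. Assumption M gives $W_j\ge W_{j-1}+\Delta$. By (6) and (9), $Q_t(s,m)\ge W_j-o(1)$.

After a noise feature $i$, only $j-1$ acquisitions remain. By (8), the continuation differs with probability $O(1/d)$ from one that takes only noise and myopic actions. Such a continuation follows the myopic path for at most $j-1$ steps, and completing those steps cannot lower its value. Hence $Q_t(s,i)\le W_{j-1}+O(1/d)$, which gives the first inequality. The second follows from (8) and
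$$A_t(m)=\sum_{a\ne m}\pi_t(a)\big(Q_t(m)-Q_t(a)\big).$$
No bound on the values of the other core features was needed.

**Step 4: lock-in.** It remains to prove (H1) at $t+1$. Consider any $r\in[t_s,t]$ with $\tau_r\ge\tau_{t_s}+\nu u_s/2$. Subtract (7) for $m$ from (7) for a noise feature $i$. Using (H2) and $\chi_r(m)>0$,
$$\chi_r(i)\ge\chi_{t_s}(i)-\chi_{t_s}(m)+\frac{\Delta\nu u_s}{4}-6\zeta u_s\ge\Big(1+\frac{\Delta\nu}{16}\Big)\chi_{t_s}(i).$$
The last step uses (9) at time $t_s$, the identity $6\zeta=\Delta\nu/16$, and $\chi_{t_s}(i)\le2u_s$.

For a core feature $a\ne m$, we have $\chi_r(a)/\chi_{t_s}(a)\ge c_0/4$. The logits sum to zero and $\theta_{t_s}(m)\ge0$, so
$$\theta_r(m)\ge(d-k-B)\log\Big(1+\frac{\Delta\nu}{16}\Big)-k\log\frac4{c_0}\ge c_1d$$
for a constant $c_1>0$. Thus $\delta_r\le\eta e^{-c_1d}$ at every such $r$. Every single increment is at most $2/d$. For $c\le c_1/2$, we obtain
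$$\tau_{t+1}-\tau_{t_s}\le\frac{\nu u_s}{2}+\frac2d+\eta(t+1)e^{-c_1d}\le\nu u_s .$$
This closes the induction.

The empty state has $n_t=\lambda_0\eta t$. Once $\eta t\ge d^{3/2}/\lambda_0$, (6) and (9) therefore apply at every decision state of the myopic policy. A union bound over the $B$ decisions finishes the proof. ∎

## C Proof of Theorem 2

**Theorem C.1.** *Fix $B,q$ and $\varepsilon\in(0,1]$. There are $c,C>0$ such that the following holds for all large $d$ and every task of Section 3.2. Train from a cold start with $0<\eta\le c/\log d$. With probability at least $1-1/d$, for all $T$ with $\eta T\le e^{cd}$,*
$$\sum_{t<T}\Pr_{\pi_t}(\text{some action is not }\varepsilon\text{-greedy})\le\frac{Cd^B\log(1+\eta T)}{\eta}.$$
*Suppose in addition that the $\varepsilon$-greedy action is unique at every state reached by such actions. Then $d^B$ can be replaced by $d$, and the result also holds for a table indexed by $(S,x_S)$.*

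*Proof.* Put $\omega=5^{-B}\varepsilon$, $e_h=5^{B-h}\omega$ and $\zeta=\omega/(16B)$, and work on the event of Lemma A.1. Call an action at depth $h$ *good* if it is $4e_{h+1}$-greedy. Good actions are $\varepsilon$-greedy. Let $\mathcal G$ be the set of decision states reachable by good actions. A *bad pair* is a state of $\mathcal G$ together with an action that is not good.

We prove by induction on $t$ that

- (I) $V_t(s)\ge V^{\rm u}(s)-e_h$ for every $s\in\mathcal G$ of depth $h$;
- (II) $|Q_t(s,a)-Q^{\rm u}(s,a)|\le\omega$ for every bad pair.

Assume both at all times $r<t$.

**Step 1: bad pairs are rarely used.** Let $s\in\mathcal G$ have depth $h$. Every action $b$ satisfies $Q_r(s,b)\ge Q^{\rm u}(s,b)-e_{h+1}$, by (I) if it is good and by (II) otherwise.

Suppose $Q^{\rm u}(s,b)-Q^{\rm u}(s,a)>4e_{h+1}$. Then $(s,a)$ is bad, and $Q_r(s,b)-Q_r(s,a)\ge3e_{h+1}-\omega\ge2\omega$. Lemma A.2 gives
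$$\pi_t(a\mid s)\le(1+4\zeta)\pi_t(b\mid s),\qquad n_t(s,a)\le\frac{20}\omega\log(1+\eta t).\tag{10}$$
Every bad pair has such an action $b$.

**Step 2: their continuations stay untrained.** A path to a state $s'\notin\mathcal G$ contains a bad pair. Under either indexing, at most $B2^B$ pairs can precede $s'$. By (10), $n_t(s')=O(\log(1+\eta t))$. For small $c$, we get $\tau_t(s')\le\zeta$, so $\pi_t(\cdot\mid s')$ is within $6\zeta$ of uniform.

With histories as states, an episode never returns to $\mathcal G$ after a bad pair $(s,a)$. With unordered states and unique good actions, any state of $\mathcal G$ that strictly extends $s$ contains the feature chosen by the good action at $s$. There is no such state if that action is STOP. A uniform continuation therefore returns to $\mathcal G$ with probability at most $2B/d$.

Coupling the two continuations gives $|Q_t(s,a)-Q^{\rm u}(s,a)|\le6\zeta B+2B/d\le\omega$. This proves (II).

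**Step 3: good states retain their value.** We prove (I) backward in depth. At a state $s\in\mathcal G$ with $K$ actions, abbreviate $\pi_a=\pi_t(a\mid s)$ and $Q_a=Q^{\rm u}(s,a)$. By (II) and (I) at the next depth,
$$V_t(s)-V^{\rm u}(s)\ge-e_{h+1}+\sum_a\Big(\pi_a-\frac1K\Big)Q_a=-e_{h+1}+\frac1K\sum_{\{a,b\}}(\pi_b-\pi_a)(Q_b-Q_a).$$
Each term of the last sum is at least $-4e_{h+1}(\pi_a+\pi_b)$. This is immediate if $|Q_b-Q_a|\le4e_{h+1}$, and follows from (10) otherwise. Since $\sum_{\{a,b\}}(\pi_a+\pi_b)=K-1$, the right side is at least $-5e_{h+1}=-e_h$. This proves (I).

**Step 4: counting.** An episode with an action that is not $\varepsilon$-greedy contains a bad pair. There are $O(d^B)$ bad pairs in general, and $O(d)$ if good actions are unique. Sum the second bound of (10) over them and divide by $\eta$. ∎

## D Proof of Theorem 3

**Theorem D.1.** *Fix a core and $B$ satisfying Assumption S. There are $\beta_0,c,C>0$ such that the following holds for each fixed $\beta\in(0,\beta_0]$ and all $d\ge d_0(\beta)$. At every time $t\in[Cd,e^{cd}]$, the policy of (2) acquires exactly $P$ with probability at least $1-Cd^{-2/5}$.*

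*Proof.* Put $F(s,a)=\rho(s)\pi(a\mid s)A(s,a)$. Then
$$\dot\theta(s,a)=F(s,a),\qquad \dot b_a=\beta\sum_sF(s,a),\qquad \dot J\ge\sum_{s,a}F(s,a)^2.$$
Constants below do not depend on $\beta\le1$. The notation $o(1)$ refers to $d\to\infty$ with $\beta$ fixed.

A *main pair* is a level-$h$ state together with the action $a_{h+1}$. A state in no level is a *side state*. Let $\mu_h$ be the maximum of $p(s)g(s,a)$ over main pairs of level $h$, and let $\mu_h'<\mu_h$ be its maximum over the other pairs of that level. Choose $\nu\in(0,1]$ with $e^{3\nu}\mu'_h<\mu_h$ for all $h$, and set
$$M=1+\max_h\log\frac1{1-e^{3\nu}\mu_h'/\mu_h},\qquad C_0=1+\sum_h\frac{e^{2\nu}}{\mu_h}.$$

Starting from $t_0=0$, define two times after $t_h$. At $t_h'$, the largest main entry $\theta(s,a_{h+1})$ of level $h$ first reaches $\frac14\log d$. At $t_{h+1}$, the smallest such entry first reaches $\frac32\log d$. *Phase $h$* consists of the *race* $[t_h,t_h']$ and the *spread* $[t_h',t_{h+1}]$. During phase $h$, a pair is *idle* unless it is a main pair of level at most $h$.

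In Steps 1–4, we work up to the first time before $t_B$, if any, at which one of the following bounds for the current phase $h$ is reached:

- (B1) $|z(s,i)|\le1$ for noise features $i$;
- (B2) $\theta(s,a)\le M$ for idle pairs;
- (B3) $|b_a|\le\nu$ for $a\notin P_{h+1}$, and $|b_a|\le0.1\log d$ for $a\in P_{h+1}$;
- (B4) $t\le C_0d$.

We show that each holds with room to spare. By continuity, all of them then hold until $t_B$.

**Step 1: basic estimates.** The noise features have total weight $\Theta(d)$ at every state. An idle pair therefore satisfies
$$\pi(a\mid s)\le Cd^{-0.9}\,\pi(\text{noise}\mid s),\tag{11}$$
with $d^{-1}$ in place of $d^{-0.9}$ if $a\notin P_{h+1}$.

From a side state, another core feature is acquired with probability $O(d^{-0.9})$. Hence $A(s,a)=g(s,a)+O(d^{-0.9})$ there. Each side state has $\rho=O(d^{-0.9})$, so its table entries remain $O(d^{-0.8})$.

At a level state, a non-main action has $Q(s,a)=v(s)+g(s,a)+o(1)$, and so $A(s,a)\le g(s,a)+o(1)$. The main action has $Q(s,a)\ge v(s)+g(s,a)$. By (11), noise carries almost all the probability outside the main action. For a main pair, with $\pi=\pi(a\mid s)$, this gives
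$$(g(s,a)-o(1))\,\rho(s)\pi(1-\pi)\le F(s,a)\le1-\pi.\tag{12}$$
Thus main entries increase. The upper bound gives $\dot\theta\le Cd^{1.1}e^{-\theta}$, so they stay below $3\log d$.

During phase $h$, the main logits of earlier levels are at least $1.4\log d$. An episode leaves those levels through a non-main action with probability $O(d^{-0.4})$. Their idle pairs have probability $O(d^{-1.3})$, so those entries change by $o(1)$. Moreover, $\rho(s)=(1-o(1))p(s)$ at level $h$.

**Step 2: the bias spreads the winner.** Let $a=a_{h+1}$, and let $\Theta(t)$ be the total increase of its main entries since $t_h$. We claim that, in this and all later phases,
$$\beta\,\Theta(t)-o(1)\le b_a(t)-b_a(t_h)\le C\beta\,\Theta(t)+o(1).\tag{13}$$
Main pairs contribute exactly $\beta\Theta(t)$. Earlier levels and the side states branching from them contribute at rate $O(d^{-1.3})$, hence $o(1)$ in total.

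The remaining contribution comes from side states branching from a level-$h$ state $s$. Their total $|F(\cdot,a)|$ is at most
$$C\rho(s)(1-\pi(a\mid s))e^{b_a}/d.$$
Since $\theta(s,a)\ge0$, we have $\pi(a\mid s)\ge ce^{b_a}/d$. By (12), this total is at most $CF(s,a)$. Its negative part is $O(d^{-1.8})$, because gains are nonnegative. This proves (13).

We may assume inductively that the entries at level $h$ are $o(1)$ at time $t_h$. This holds for $h=0$, and Step 3 establishes it for the next level. Then (13) gives $b_a\ge\frac\beta5\log d$ during the spread. By (12), every main entry of level $h$ satisfies
$$\dot\theta\ge c\min\{e^\theta d^{\beta/5-1},\,e^{-\theta}d^{0.9}\}.$$
Integrating the reciprocal over $0\le\theta\le\frac32\log d$ gives
$$t_{h+1}-t_h'=O(d^{1-\beta/5}+d^{0.6})=o(d).\tag{14}$$
During the spread, all parameters of features outside $P_{h+1}$ therefore change by $o(1)$.

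**Step 3: later levels and noise do not move.** During the race, each main action of level $h$ has probability $O(d^{-0.65})$. Later levels have $\rho=O(d^{-0.65})$, and all their actions have probability $O(1/d)$. Together with (14), this shows that their entries change by $o(1)$ in phase $h$.

For a noise feature $i$, we have $\sum_s|F(s,i)|=O(1/d)$ at all times. During a race, this improves to $o(1/d)$:

- at side states and at level $h$, because $A(s,i)=o(1)$;
- at earlier levels, because $\pi(i\mid s)=O(d^{-1.3})$;
- at later levels, because $\rho=o(1)$.

Hence $\int\sum_s|F(s,i)|\,dt=o(1)$, uniformly in $i$. All noise logits are $o(1)$, which improves (B1).

**Step 4: the other features lose the race.** During the race, the normalizer at level $h$ is $(1+o(1))d$. By (13), $b_{a_{h+1}}\ge-\nu-o(1)$. At a main pair attaining $\mu_h$, (12) gives
$$-\frac{\mathrm d}{\mathrm dt}e^{-\theta}\ge(1-o(1))\frac{e^{-\nu}\mu_h}{d}.$$
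Since $0<e^{-\theta}\le1$, the race lasts at most $e^{2\nu}d/\mu_h$. With (14), this improves (B4).

Every other pair at level $h$ satisfies $-\frac{\mathrm d}{\mathrm dt}e^{-\theta}\le(\mu_h'+o(1))e^\nu/d$. Throughout the race it therefore has
$$e^{-\theta}\ge1-e^{3\nu}\mu'_h/\mu_h-o(1),$$
so $\theta\le M-1+o(1)$. All other changes to idle entries were shown to be $o(1)$. This improves (B2).

A feature outside $P_{h+1}$ has had $|\dot b_a|\le C\beta/d$ since time zero, so $|b_a|\le C\beta$. A feature in $P_{h+1}$ has $|b_a|\le\nu+C\beta\log d+o(1)$ by (13). For small $\beta_0$, this improves (B3).

We conclude that $t_B\le C_0d$. At time $t_B$, the policy acquires $P$ with probability $1-O(d^{-2/5})$. Noise logits lie in $[-1,1]$, and all logits of features outside $P$ are at most $M+1$.

**Step 5: lock-in.** Let $u(t)$ be the probability of acquiring a feature outside $P$. Work until some logit of such a feature has changed by one since $t_B$. Until then, every $a\notin P$ has $\pi(a\mid s)\le(C/d)\,\pi(\text{noise}\mid s)$, so
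$$|\dot z(s,a)|\le Cu/d.\tag{15}$$
For the same reason, a *core* feature outside $P$ is acquired with probability at most $Cu/d$.

Let $J_P$ be the value of acquiring $P$, and put $D=J_P-J$. Condition on the final state of an episode. If it contains exactly $P$, its contribution to $D$ is zero. If it contains noise but no core feature outside $P$, it misses part of $P$, and Assumption S makes its contribution at least $\gamma$. Every contribution lies in $[-1,1]$. Thus
$$\gamma u/2\le D\le u.$$
Since $J$ is nondecreasing, $u(t)\le2u(t_B)/\gamma=O(d^{-2/5})$.

We next bound $D$ by the gradient, following the argument of Mei et al. [17]. Let $\psi$ be the deterministic policy that takes the most probable remaining feature of $P$. By induction on depth, $\pi(\psi(s)\mid s)\ge1/(2B)$ at each state that $\psi$ reaches. Indeed, such a state has $\rho(s)\ge p(s)(2B)^{-B}$, so $u=o(1)$ forces $\pi(P\mid s)\ge1/2$.

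The performance difference identity [18] says that the value of $\psi$ minus that of $\pi$ is the expected sum of the advantages of $\pi$ along $\psi$. Summing over the boundedly many decision states that $\psi$ reaches,
$$D=\sum_sp(s)A(s,\psi(s))\le(2B)^B\sum_s|F(s,\psi(s))|.$$
By Cauchy–Schwarz, $\dot D\le-c'D^2$ for a constant $c'>0$. Hence $D(t)\le1/(1+c'(t-t_B))$, and $\int_{t_B}^tu\le C\log(1+t)$.

By (15), the logits of features outside $P$ change by at most $C\log(1+t)/d$. For small $c$, this is less than one whenever $t\le e^{cd}$. The bound $u=O(d^{-2/5})$ therefore holds throughout $[t_B,e^{cd}]$. ∎
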